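# A left-to-right solution of optimal stopping in a Lévy model with hyperexponential positive jumps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Egami and Koike solve optimal stopping problems for spectrally negative Lévy processes by constructing the continuation intervals one after another, from left to right. We extend this method to processes that jump in both directions: an arbitrary spectrally negative Lévy process plus positive jumps whose law is a mixture of $N$ exponentials. The reward need only be non-negative and upper semicontinuous, with finite value. The undiscounted oscillating case is excluded.

For the problem localized to a bounded window, a left-to-right construction started from any $N$ constants has a unique outcome. The constants that produce the value function are the roots of $N$ nested, strictly increasing scalar functions. The number of unknowns is thus independent of the number of continuation intervals, which may be infinite. In Kou's model there is one unknown. The localization is exact if the reward has compact support or if an optimal stopping set has bounded boundary. In general it converges monotonically.

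**Key words:** Optimal stopping; Lévy processes with two-sided jumps; scale function; Gerber–Shiu function; maximum principle; sign changes.

## 1. Introduction

### 1.1. The problem

Let $Y$ be a spectrally negative Lévy process with non-monotone paths and Laplace exponent $\psi_Y$. Let $Z$ be an independent compound Poisson process with Lévy measure
$$\sum_{k=1}^N\lambda_k\eta_ke^{-\eta_ky}\,dy\quad\text{on }(0,\infty),\qquad \lambda_k>0,\quad 0<\eta_1<\dots<\eta_N .$$
We allow $N=0$ and put $\lambda=\sum_k\lambda_k$. The state process is $X=Y+Z$, with law $\mathbb P_x$ when started at $x$. Its Laplace exponent is
$$\psi(\theta)=\psi_Y(\theta)+\sum_{k=1}^N\frac{\lambda_k\theta}{\eta_k-\theta},\tag{1.1}$$
which we regard as a meromorphic function on $\operatorname{Re}\theta>0$. For $q\ge0$ we study
$$v(x)=\sup_\tau\mathbb E_x\big[e^{-q\tau}g(X_\tau);\ \tau<\infty\big],\tag{1.2}$$
where $\tau$ runs over the stopping times of $X$. The following assumption holds throughout.

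**Assumption 1.** (i) Either $q>0$ or $\psi'(0+)\ne0$. (ii) The reward $g:\mathbb R\to[0,\infty)$ is upper semicontinuous, and $v$ is finite.

Nothing is assumed about the Gaussian coefficient or the negative jumps. By reflection, the roles of positive and negative jumps may be exchanged.

### 1.2. Literature review and motivation

For linear diffusions, (1.2) is solved by a concave envelope [7]. With jumps in both directions, explicit solutions usually require a stopping region of known shape. One-sided regions are treated in [1, 5, 13, 16, 18, 19], and a single bounded continuation interval in [4, 17].

The closest work is that of Egami and Koike [8, Proposition 5.2]. They take $N=0$ and find successive continuation intervals by letting a Gerber–Shiu function touch the reward. Their process has bounded variation or a Gaussian part, a finite mean, and an atomless Lévy measure. Their reward is piecewise smooth with finitely many subharmonic components. The absence of positive jumps is central to their argument, because it ensures that a later step cannot disturb an earlier one.

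Two general approximation methods allow positive jumps. One can iterate over the jump times, as in [6], which is a fixed point iteration in a function space. Alternatively, the recent algorithm of Egami and Koike [9], for strong Feller processes and continuous rewards, produces increasing subsets of the stopping region whose expected rewards converge to $v$. Both methods cover processes outside our class. Neither reduces the problem to finitely many unknowns.

Our contribution is such a reduction for the processes (1.1). On a bounded window we prove the following.

1. For every $c\in\mathbb R^N$, a left-to-right construction yields a unique function, called the *sweep* from $c$ (Proposition 3.1). It is always the limit of an explicit finite recursion. When it has finitely many harmonic intervals, a derivative-free form of the rule in [8] produces it in finitely many steps (Proposition 3.2).
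2. Each sweep leaves a residual $t(c)\in\mathbb R^N$ at the right end. The system $t(c)=0$ splits into $N$ nested scalar equations, each strictly increasing and uniquely solvable. The sweep from its solution is the value function of the localized problem (Theorem 5.1).

Corollary 5.1 passes to (1.2). The passage is exact if $g$ has compact support or if an optimal stopping set has bounded boundary, as it does in the conclusion of [8]. For other rewards we obtain $v$ only as an increasing limit.

For $N=0$ there is no unknown constant, and we recover the method of [8] without its smoothness assumptions. We do not extend the bound in [8] on the number of steps, because that bound is false in general (Section 6.2).

Two facts drive the proof. First, $1/\psi$, taken to the right of all its poles, is the Laplace transform of a *positive* function. Second, the difference of two sweeps obeys a rule of signs. Several ingredients are borrowed. Auxiliary functions for the phases of a jump appear in [1], and the continuation formula (2.9) is modelled on [2, 8]. Counting sign changes in tridiagonal systems is classical [11, 20], as is deriving sign properties from non-crossing paths [10, 12].

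Section 2 collects the tools. Section 3 constructs sweeps and Section 4 compares them. Section 5 contains the main theorem and Section 6 gives examples. A compactness lemma is proved in Appendix A.

## 2. Mathematical tools

### 2.1. Normalization and exit identities

Let $\Phi$ be the largest root of $\psi=q$ in $[0,\eta_1)$, where $\eta_1=\infty$ if $N=0$. Change measure by the density $e^{\Phi(X_t-x)-qt}$. Then $X$ is again of the form (1.1), with parameters $\eta_k-\Phi$ and $\lambda_k\eta_k/(\eta_k-\Phi)$, and it has positive mean. The function $e^{-\Phi x}v(x)$ is the undiscounted value for the reward $e^{-\Phi x}g(x)$. As in [8], we may therefore assume
$$q=0,\qquad \psi'(0+)>0.\tag{2.1}$$
In particular, $X_t\to\infty$ almost surely.

Put $T_A=\inf\{t\ge0:X_t\in A\}$, and abbreviate $T_y=T_{\{y\}}$, $T_a^-=T_{(-\infty,a]}$ and $T_{a,b}=T_{\mathbb R\setminus(a,b)}$. Let $\mathbf e$ be the time of the first positive jump. Before $\mathbf e$, the process is $Y$ killed at rate $\lambda$. Define
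$$H_as(x)=\mathbb E_x[s(X_{T_a^-});T_a^-<\mathbf e],\qquad H_{a,b}s(x)=\mathbb E_x[s(X_{T_{a,b}});T_{a,b}<\mathbf e].$$

Let $W_Y$ be the $\lambda$-scale function of $Y$. Its Laplace transform is $1/(\psi_Y-\lambda)$, and it is positive, continuous and increasing on $(0,\infty)$. We set $W_Y=0$ on $(-\infty,0]$, *including at* $0$. By [14, Theorems 8.1 and 8.7], for $x,y\in(a,b)$,
$$\mathbb P_x(T_b<T_a^-\wedge\mathbf e)=\frac{W_Y(x-a)}{W_Y(b-a)},\tag{2.2}$$
and the expected occupation measure of $X$ before $T_{a,b}\wedge\mathbf e$ has density
$$G_{a,b}(x,y)=\frac{W_Y(x-a)W_Y(b-y)}{W_Y(b-a)}-W_Y(x-y).\tag{2.3}$$
Moreover,
$$G_{a,b}(x,y)=G_{a,b}(y,y)\,\mathbb P_x(T_y<T_{a,b}\wedge\mathbf e).\tag{2.4}$$
For $x\le y$ this follows from (2.2). For $x>y$, split the event in (2.2) according to whether $y$ is visited before $b$. The part on which it is not visited has probability $W_Y(x-y)/W_Y(b-y)$, which gives (2.4).

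### 2.2. A positive scale function

Put $\pi(x)=\sum_k\lambda_k\eta_ke^{\eta_kx}\mathbf 1_{\{x>0\}}$ and
$$W=\sum_{n\ge0}W_Y*(\pi*W_Y)^{*n},\qquad\text{so that}\qquad W=W_Y+W_Y*\pi*W.\tag{2.5}$$
The series converges locally uniformly. The function $W$ vanishes on $(-\infty,0]$, is continuous and increasing on $(0,\infty)$, and satisfies $W\ge W_Y$. For large $\theta$ its Laplace transform is $1/\psi(\theta)$.

By convexity of $\psi_Y$, the function $\psi(\theta)/\theta$ has positive derivative between its poles. Its limit at infinity is positive, possibly infinite. Hence the zeros of $\psi$ in $[0,\infty)$ are simple and satisfy
$$0=\rho_1<\eta_1<\rho_2<\dots<\eta_N<\rho_{N+1}.$$
Put $u_j=1/\psi'(\rho_j+)>0$ and $u(y)=\sum_{j=1}^{N+1}u_je^{-\rho_jy}-W(-y)$.

**Lemma 2.1.** *We have $\mathbb P_x(T_y<\infty)=u(y-x)/u(0)$. The functions $v$ and $g$ are bounded on right half-lines. As $x\to\infty$,*
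$$W(x)=\sum_ju_je^{\rho_jx}+o(1),\qquad \int_0^xW(x-y)e^{\eta_ky}dy=\sum_j\frac{u_je^{\rho_jx}}{\rho_j-\eta_k}+o(1).\tag{2.6}$$

*Proof.* In this proof $q>0$ is an auxiliary parameter. The equation $\psi=q$ has $N+1$ simple positive roots $\rho_j^{(q)}$, which tend to $\rho_j$ as $q\downarrow0$. By Lewis and Mordecki [15], the supremum of $X$ up to an independent exponential time of rate $q$ has moment generating function
$$\prod_k(1-\theta/\eta_k)\Big/\prod_j(1-\theta/\rho_j^{(q)}).$$
Its density is therefore a linear combination of the functions $e^{-\rho_j^{(q)}y}$. By the Wiener–Hopf factorization, the $q$-resolvent of $X$ has a bounded density $u^{(q)}$, of the form $\sum_ju_j^{(q)}e^{-\rho_j^{(q)}y}$ for $y\ge0$. Thus
$$\sum_j\frac{u_j^{(q)}}{\theta-\rho_j^{(q)}}-\int_0^\infty e^{-\theta y}u^{(q)}(-y)\,dy=\frac1{\psi(\theta)-q}$$
for small $\theta>0$, and by analytic continuation for $\operatorname{Re}\theta>0$. It follows that $u_j^{(q)}=1/\psi'(\rho_j^{(q)})$, and that we may take
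$$u^{(q)}(y)=\sum_ju_j^{(q)}e^{-\rho_j^{(q)}y}-W^{(q)}(-y).$$
Here $W^{(q)}$ is defined by (2.5) from the $(\lambda+q)$-scale function of $Y$.

When the resolvent density is bounded, $\mathbb E_0e^{-qT_y}$, $y\neq0$, is a constant multiple of its co-excessive version [3, Corollary II.18]. That version agrees with $u^{(q)}$ off $0$, where $u^{(q)}$ is continuous. Letting $y\downarrow0$ identifies the constant as $1/u^{(q)}(0)$. Letting $q\downarrow0$ then gives the hitting formula.

For $y\ge x$ we obtain $v(x)\ge\mathbb P_x(T_y<\infty)v(y)\ge u_1v(y)/u(0)$, which proves the boundedness. Also $u(-x)\to0$ because $X_t\to\infty$. This is the first expansion in (2.6).

Finally, $\sum_ju_j/(\theta-\rho_j)-\int_0^\infty e^{-\theta y}u(-y)dy$ equals $1/\psi(\theta)$ for large $\theta$. By analytic continuation it vanishes at $\eta_k$. Direct integration now gives the second expansion, with remainder $\int_0^\infty e^{-\eta_kz}u(-x-z)\,dz$. ∎

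### 2.3. Pairs and the Gerber–Shiu function

A *pair* $(s,f)$ consists of a Borel function $s$, with $s/(1+g)$ bounded on left half-lines, and locally absolutely continuous functions $f_1,\dots,f_N$ satisfying
$$f_k'=\eta_k(f_k-s).\tag{2.7}$$
Thus $f$ is determined by $s$ and by its value at one point. We always write $F=\sum_k\lambda_kf_k$.

The pair has *charge* $\nu$ on an open interval $J$ if, for every bounded $(a,b)\subset J$, we have $\int_{(a,b)}W_Y(b-y)|\nu|(dy)<\infty$ and
$$s(x)=H_{a,b}s(x)+\int_{(a,b)}G_{a,b}(x,y)\big(F(y)\,dy+\nu(dy)\big),\qquad a<x<b.\tag{2.8}$$
Values to the right of $\sup J$ play no part in this definition. A pair of charge zero is called *harmonic*.

If $s$ is bounded on right half-lines, one solution of (2.7) is
$$\bar s_k(x)=\int_0^\infty\eta_ke^{-\eta_ky}s(x+y)\,dy.$$
For $f=\bar s$, the right side of (2.8) without the $\nu$-term equals $\mathbb E_xs(X_{T_{a,b}\wedge\mathbf e})$. Allowing other solutions of (2.7) is what lets us work from left to right.

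**Lemma 2.2.**

(i) *The pair $s=e^{\rho_jx}$, $f_k=\eta_ke^{\rho_jx}/(\eta_k-\rho_j)$ is harmonic on $\mathbb R$.*

(ii) *Let $\nu$ be carried by $[y_0,\infty)$, with $W*|\nu|(b)<\infty$. Then $s=W*\nu$, with $f(y_0)=0$, has charge $-\nu$ on $(-\infty,b)$.*

(iii) *If $s$ is bounded on $\mathbb R$ and $(s,f)$ is harmonic on a right half-line, then $f=\bar s$.*

*Proof.* (i) Here $F=(\lambda-\psi_Y(\rho_j))s$, so (2.8) is Dynkin's formula for $Y$.

(ii) For $a<x<b$,
$$W_Y(x-y)=H_{a,b}[W_Y(\cdot-y)](x)-G_{a,b}(x,y)\mathbf 1_{\{a<y<b\}}.$$
For $y>a$ this follows from (2.2) and (2.3). For $y\le a$ it follows from (2.2) and the strong Markov property. Now $F=-\pi*s$, so (2.5) gives $s=W_Y*(\nu-F\,dy)$. Integrate the displayed identity against $\nu-F\,dy$.

(iii) We have $f_k-\bar s_k=\gamma_ke^{\eta_kx}$ for constants $\gamma_k$. By (2.8), the integral $\int G_{a,a+2}(a+1,y)\sum_k\lambda_k\gamma_ke^{\eta_ky}dy$ stays bounded as $a\to\infty$. It equals $\sum_kC_k\gamma_ke^{\eta_ka}$ with $C_k>0$, so every $\gamma_k$ is zero. ∎

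The functions in (i) and (ii) always carry the $f$ specified there.

Given a pair $(s,f)$ and $a\in\mathbb R$, define its *Gerber–Shiu function* by $h_a=s$ on $(-\infty,a]$ and
$$h_a(x)=H_as(x)-\int_a^xW(x-y)J_a(y)\,dy,\qquad x>a,\tag{2.9}$$
where
$$J_a(y)=\sum_k\lambda_k\Big(e^{\eta_k(y-a)}f_k(a)-\eta_k\int_a^ye^{\eta_k(y-z)}H_as(z)\,dz\Big).$$
It uses only the values of $s$ on $(-\infty,a]$ and the vector $f(a)$. We also put $s_a(x)=\mathbb E_x[s(X_{T_a^-});T_a^-<\infty]$.

**Lemma 2.3.**

(i) *The function $h_a$ is continuous on $(a,\infty)$. The pairs that agree with $(s,f)$ on $(-\infty,a]$ and are harmonic on $(a,\infty)$ are exactly those with first component $h_a+\alpha W(\cdot-a)$, $\alpha\in\mathbb R$.*

(ii) *The pair $(s_a,\overline{s_a})$ is harmonic on $(a,\infty)$, and $s_a(x)\to0$ as $x\to\infty$. There are constants $[h_a]_j$ such that*
$$h_a(x)=\sum_{j=1}^{N+1}[h_a]_j\,e^{\rho_jx}+o(1),\qquad x\to\infty.\tag{2.10}$$

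*Proof.* Both $|H_as|$ and $|s_a|$ are bounded by a multiple of $1+v$.

(i) For $a<x_0\le x$,
$$H_as(x)\,\frac{W_Y(x_0-a)}{W_Y(x-a)}=\mathbb E_{x_0}[s(X_{T_a^-});\ T_x<T_a^-<\mathbf e].$$
The events $\{T_x<T_a^-\wedge\mathbf e\}$ decrease in $x$, and their probability is continuous in $x$. So $H_as$ is continuous on $(a,\infty)$, and hence so is $h_a$.

The pair formed by $H_as$ and the vector $f(a)$ has $F=J_a$ on $(a,\infty)$. By the strong Markov property its charge there is $-J_a\,dy$. Lemma 2.2(ii) shows that $h_a+\alpha W(\cdot-a)$ is harmonic.

Conversely, let $d$ be the difference of two harmonic extensions. On any $(a,b)$, equation (2.8) reads $d=\alpha W_Y(\cdot-a)+W_Y*\pi*d$ for some constant $\alpha$. The only bounded solution is $\alpha W(\cdot-a)$.

(ii) Harmonicity follows from the strong Markov property. By dominated convergence,
$$s_a(x)\,\mathbb P_{x_0}(T_x<T_a^-)=\mathbb E_{x_0}[s(X_{T_a^-});T_x<T_a^-<\infty]\to0 .$$
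For $x\ge x_0$, the probability on the left is at least $u_1/u(0)-\mathbb P_{x_0}(T_a^-<\infty)$, which is positive for large $x_0$. Thus $s_a\to0$.

By (i), $s_a$ is given by (2.9) with another vector in place of $f(a)$, plus a multiple of $W(\cdot-a)$. So $h_a-s_a$ is a linear combination of translates of the functions in (2.6). ∎

### 2.4. A mean value inequality

**Lemma 2.4.** *Let $(s,f)$ have charge $\mu-\tilde\mu$ on a bounded interval $(a,b)$, where $\mu,\tilde\mu\ge0$ both integrate $W_Y(b-\cdot)$. Suppose that $s$ is bounded on right half-lines and that $f_k\le\bar s_k$ for all $k$. Then*
$$s(x)\le\mathbb E_xs(X_\tau)\qquad\text{for }x\in(a,b)\text{ and }\tau\le T_{a,b}\wedge T_{\operatorname{supp}\mu}.$$

*Proof.* Replacing $f$ by $\bar s$ only increases $\tilde\mu$, so assume $f=\bar s$. With $\nu=\mu-\tilde\mu$,
$$s(x)=\mathbb E_xs(X_{T_{a,b}\wedge\mathbf e})+\int G_{a,b}(x,y)\,\nu(dy).$$
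Iterate this identity at the successive positive jumps. Their number before $T_{a,b}$ has finite mean, and $\int G_{a,b}(\cdot,y)|\nu|(dy)$ is bounded. By (2.4),
$$s(x)=\mathbb E_xs(X_{T_{a,b}})+\int G_{a,b}(y,y)\,\mathbb E_x[n_y]\,\nu(dy),$$
where $n_y$ counts the periods between positive jumps in which $y$ is visited before $T_{a,b}$.

The strong Markov property gives $\mathbb E_x[n_y]=\mathbb P_x(T_y<T_{a,b})\,\mathbb E_y[n_y]$. It also gives
$$\mathbb E_x\,\mathbb P_{X_\tau}(T_y<T_{a,b})\le\mathbb P_x(T_y<T_{a,b}),$$
with equality when $\tau\le T_y$. Equality thus holds for $y\in\operatorname{supp}\mu$, and the claim follows. ∎

## 3. The left-to-right construction

### 3.1. Frames and sweeps

**Definition 3.1.** A *frame* $\mathcal F$ is a compact interval $[\ell,r]$, $\ell<r$, each of whose ends is declared *stopped* or *free*. Put $\ell_*=\ell$ for a stopped left end and $\ell_*=-\infty$ for a free one. Define $r_*\in\{r,\infty\}$ likewise. Let
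$$I=(\ell_*,r_*),\qquad K=[\ell,r]\cap I,\qquad T=T_{I^c},$$
$$v_{\mathcal F}(x)=\sup_{\tau\le T}\mathbb E_x[g(X_\tau);\ \tau<\infty,\ X_\tau\in K\cup I^c].$$
The frame is *admissible* if its left end is free or if
$$\sup_{\ell<x\le r}\frac{g(x)-H_\ell g(x)}{W(x-\ell)}<\infty.\tag{3.1}$$

In words, one must stop beyond a stopped end, and one earns nothing beyond a free end. The proof of Corollary 5.1 shows that (3.1) holds automatically when $v=g$ on $(-\infty,\ell]$.

Fix an admissible frame. For $c\in\mathbb R^N$ we define two pairs $\chi_c$ and $p$, both harmonic on $I$.

- For a free left end, $\chi_c(x)=\sum_{k\le N}c_ke^{\rho_kx}$ and $p(x)=e^{\rho_{N+1}x}$.
- For a stopped left end, $\chi_c$ is the function (2.9) with $a=\ell$, $s=g$ and $f(\ell)=c$, and $p=W(\cdot-\ell)$.

If $s$ has an expansion as in (2.10), we write $s(\infty)=[s]_{N+1}$. We also set $g(\infty)=0$. Then $p(\infty)>0$ and $W(\infty-a)=u_{N+1}e^{-\rho_{N+1}a}>0$.

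**Definition 3.2.** Let $S$ be $K$ or a finite subset of $K$. An *$S$-sweep from $c$* consists of $\kappa\in\mathbb R$ and a measure $\mu\ge0$ on $S$, with $W*\mu(r_*)<\infty$, such that $w=\chi_c+\kappa p-W*\mu$ satisfies
$$w\ge g\ \text{ on }S,\qquad w=g\ \text{ on }\operatorname{supp}\mu\cup\{r_*\}.\tag{3.2}$$
The support is taken in $I$. A $K$-sweep is simply called a *sweep*. If $r_*=r$, we redefine $w=g$ on $(r,\infty)$.

By Lemma 2.2, $w$ belongs to a pair $(w,f)$ of charge $\mu$ on $I$. Its *residual* $t\in\mathbb R^N$ is
$$t_k=f_k(r)-\bar g_k(r)\quad\text{if }r_*=r,\qquad t_k=[w]_k\quad\text{if }r_*=\infty.\tag{3.3}$$

We say that sets $S_n\subset K$ *approximate* $K$ if every $x\in K$ is a limit of points $x_n\in S_n$ with $g(x_n)\to g(x)$. Finite sets with this property exist, because the graph of $g$ is separable. For continuous $g$, any grids with mesh tending to zero will do.

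**Proposition 3.1.** *Let $c\in\mathbb R^N$.*

(i) *Let $S=\{x_1<\dots<x_n\}\subset K$ and $x_{n+1}=r_*$. An $S$-sweep is given by*
$$\kappa=\max_{j\le n+1}\frac{g(x_j)-\chi_c(x_j)}{p(x_j)},\qquad w^0=\chi_c+\kappa p,$$
$$\mu\{x_i\}=\min_{i<j\le n+1}\frac{w^{i-1}(x_j)-g(x_j)}{W(x_j-x_i)},\qquad w^i=w^{i-1}-\mu\{x_i\}W(\cdot-x_i).\tag{3.4}$$

(ii) *There is exactly one sweep from $c$. Its residual $t(c)$ is continuous in $c$.*

(iii) *If finite sets $S_n$ approximate $K$, the $S_n$-sweeps in (i) converge to this sweep at every point that is not an atom of its measure. Their residuals converge to $t(c)$.*

Three lemmas precede the proof. For $\ell\le a<r_*$, put $w_{[a]}=\chi_c+\kappa p-W*(\mu|_{(-\infty,a]})$.

**Lemma 3.1.** *For any $S$-sweep, with $b$ ranging over $S\cup\{r_*\}$,*
$$\kappa=\sup_b\frac{g(b)-\chi_c(b)}{p(b)}.\tag{3.5}$$
*If $h_a$ is the Gerber–Shiu function of $(w,f)$, then*
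$$w_{[a]}=h_a+\alpha(a)W(\cdot-a),\qquad\text{where}\quad\alpha(a)=\sup_{b>a}\frac{g(b)-h_a(b)}{W(b-a)}.\tag{3.6}$$

*Proof.* By Lemma 2.3(i), $w_{[a]}-h_a$ is a multiple of $W(\cdot-a)$. So (3.6) says that the ratios $(w_{[a]}(b)-g(b))/W(b-a)$ have infimum zero. They are non-negative because $W\ge0$.

Let $b_0$ be the infimum of the points of $\operatorname{supp}\mu\cup\{r_*\}$ that exceed $a$. If $b_0>a$, the ratio vanishes at $b_0$. If $b_0=a$, take $b_n\downarrow a$ in $\operatorname{supp}\mu$. Since $W$ is increasing, the ratio at $b_n$ is at most $\mu((a,b_n))$, which tends to zero.

For a stopped left end, (3.5) is the case $a=\ell$. For a free left end, $\chi_c+\kappa p\ge g$ on $S\cup\{r_*\}$, with equality at the least point of $\operatorname{supp}\mu\cup\{r_*\}$. ∎

**Lemma 3.2.** *Let $(d,f)$ be the difference of the pairs of two sweeps $w$ and $\tilde w$, possibly from different vectors, with measures $\mu$ and $\tilde\mu$. Then $d$ vanishes off $I$ and is bounded on left half-lines. The set $\{d>0\}$ is open and disjoint from $\operatorname{supp}\mu$. If $b\le r_*$ is finite and $d(b)\le0$, then*
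$$d(x)\le\sup\{F^+(y)/\lambda:\ y<b,\ d(y)>0\},\qquad x<b.\tag{3.7}$$
*The right side is read as zero if $N=0$ or the set is empty.*

*Proof.* The first assertion is immediate from the definitions. On $\operatorname{supp}\mu$ we have $w=g\le\tilde w$. On $I$, the function $w$ is left-continuous and $w(x+)=w(x)-W(0+)\mu\{x\}$; the same holds for $\tilde w$. So $d(x)>0$ implies $d(x+)\ge d(x)$, and $\{d>0\}$ is open.

Let $d(x)>0$, choose a finite $a\in[\ell_*,x)$, and put $\sigma=T_{a,b}\wedge T_{\{d\le0\}}$. Then $\sigma\le T_y$ for all $y\in\operatorname{supp}\mu$. By (2.8), (2.4) and the strong Markov property,
$$d(x)\le\mathbb E_x[d(X_\sigma);\sigma<\mathbf e]+\mathbb E_x\int_0^{\sigma\wedge\mathbf e}F(X_t)\,dt .$$
The last term is at most the right side of (3.7). The first term is at most $\mathbb P_x(T_a^-<\infty)\sup_{y\le a}d^+(y)$. This is zero for $a=\ell$ if the left end is stopped. It tends to zero as $a\to-\infty$ if the left end is free. ∎

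**Lemma 3.3.** *Let $c^n\to c$ and $0\le\varepsilon_n\to\varepsilon$. Let $S_n$ approximate $K$, each $S_n$ being finite or equal to $K$. Let $w_n$ be an $S_n$-sweep from $c^n$ for the reward $\varepsilon_ng$. Then a subsequence converges to a sweep from $c$ for the reward $\varepsilon g$, at every point that is not an atom of its measure. The residuals converge along this subsequence as well.*

The proof is in Appendix A.

*Proof of Proposition 3.1.* (i) By induction, $w^i\ge g$ on $\{x_{i+1},\dots,x_{n+1}\}$, with equality at one of these points at least. Hence $\mu\ge0$ and $w^n(r_*)=g(r_*)$. Also $w^n(x_i)=w^{i-1}(x_i)\ge g(x_i)$. If $\mu\{x_i\}>0$, then $w^{i-1}>g$ at every later point, so equality holds at $x_i$. This proves (3.2).

Existence in (ii) follows from (i) and Lemma 3.3. Once uniqueness is known, the same lemma gives the continuity of $t$ and (iii).

To prove uniqueness, let $w$ and $\tilde w$ be sweeps from $c$, and let $(d,f)$ be their difference. By (3.5), $\kappa=\tilde\kappa$, so $(d,f)$ vanishes on $(-\infty,\ell]$. Suppose $d\not\equiv0$. Let $a\in[\ell,r_*)$ be maximal such that $d=0$ on $(-\infty,a]$. By (3.6), $w_{[a]}=\tilde w_{[a]}$. Hence, up to $r_*$,
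$$d=W*\big((\tilde\mu-\mu)|_{(a,\infty)}\big),\qquad F=-\pi*d.$$

Choose $\delta\in(0,r_*-a)$, with $\delta\pi(\delta)\le\lambda/2$. Suppose $d(b)=0$ for some $b\in(a,a+\delta)$. Applying (3.7) to $d$ and to $-d$ gives $\sup_{(a,b)}|d|\le\frac12\sup_{(a,b)}|d|$, contrary to the maximality of $a$. The sets $\{d>0\}$ and $\{d<0\}$ are open, so $d$ has a constant sign on $(a,a+\delta)$. Say it is positive.

Let $b$ be the first point of $(a,r_*]$ with $d(b)\le0$. It exists because $d(r_*)=0$. Then $\mu((a,b))=0$, and $\tilde\mu((a,b))>0$ because $d>0$ on $(a,b)$. Therefore
$$d(b)=\int_{(a,b)}W(b-y)\,\tilde\mu(dy)>0,$$
a contradiction.

So $w=\tilde w$. By (3.6), $w_{[a]}(r_*)=\tilde w_{[a]}(r_*)$ for every $a$, which gives $\mu=\tilde\mu$. ∎

### 3.2. Construction interval by interval

We now give the counterpart of the recursion in [8]. Fix $c$.

For a stopped left end, put $b_0=\ell$ and $g^0=g$, with $f(\ell)=c$. For a free left end, let $b_0$ be the largest maximizer in (3.5). Let $g^0$ be the pair $\chi_c+\kappa p$ on $(-\infty,b_0]$, continued by $g$. At each stage, $f$ is continued to the right by (2.7).

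Suppose $b_{i-1}<r_*$. Let $h_a^{i-1}$ be the Gerber–Shiu function of $g^{i-1}$, and let $\alpha^{i-1}(a)$ be the corresponding supremum in (3.6), with $S=K$. Define
$$\begin{aligned}
a_i&=\inf\{a\in[b_{i-1},r_*):\ \text{the supremum }\alpha^{i-1}(a)\text{ is attained}\},\\
b_i&=\text{the largest point at which }\alpha^{i-1}(a_i)\text{ is attained},\\
g^i&=h^{i-1}_{a_i}+\alpha^{i-1}(a_i)W(\cdot-a_i)\ \text{ on }(-\infty,b_i],\qquad g^i=g\ \text{ on }(b_i,\infty).
\end{aligned}\tag{3.8}$$
The recursion ends when $b_i=r_*$ or when the set defining $a_i$ is empty.

**Proposition 3.2.** *Let $w$ be the sweep from $c$, with measure $\mu$. If $I\setminus\operatorname{supp}\mu$ has finitely many components, then (3.8) ends after a finite number $m$ of steps and $w=g^m$. The intervals $(a_i,b_i)$ are the components of $(b_0,r_*)\setminus\operatorname{supp}\mu$, in increasing order.*

*Proof.* For a free left end, positivity of $W$ shows that $b_0$ is the least point of $\operatorname{supp}\mu\cup\{r_*\}$. So for either type of end, $w=g^0$ on $(-\infty,b_0]$.

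Suppose $w=g^{i-1}$ on $(-\infty,b_{i-1}]$. Let $(a,b)$ be the first component of $(b_{i-1},r_*)\setminus\operatorname{supp}\mu$. By (3.2), $w=g^{i-1}$ on $(-\infty,a]$.

Take $a'\in[b_{i-1},a]$. By Lemma 3.1, $\alpha^{i-1}(a')$ is attained at $b'$ exactly when $w_{[a']}(b')=g(b')$. Since $W>0$ on $(0,\infty)$, this means
$$\mu((a',b'))=0\quad\text{and}\quad w(b')=g(b').$$
No such $b'$ exists if $a'<a$. For $a'=a$, the largest one is $b$. Hence $(a_i,b_i)=(a,b)$, and $g^i=w_{[a]}=w$ on $(-\infty,b]$.

If no component remains, the same argument shows that the recursion ends and $w=g^{i-1}$. ∎

## 4. A rule of signs for two sweeps

In this section $N\ge1$. Let $(d,f)$ be the difference of the sweeps from $c$ and $\tilde c$. Put $\Delta c=c-\tilde c$ and $\Delta t=t(c)-t(\tilde c)$.

**Proposition 4.1.** *Suppose that $\Delta c_j=0$ for $j<k$, that $\Delta c_k\ne0$, and that $\Delta t_j=0$ for $j>k$. Then $\Delta c_k\,\Delta t_k>0$.*

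We first describe the two tails of $(d,f)$. For a free end, the *$j$th mode* is the pair in Lemma 2.2(i), with exponent $\rho_j$. For a stopped end at the point $z$, it is the pair with $s=0$, $f_j=e^{\eta_j(x-z)}$ and all other $f_i$ zero.

- On $(-\infty,\ell]$, the pair $(d,f)$ is the combination of the first $N$ left modes with coefficients $\Delta c_j$. If the end is free, a multiple of mode $N+1$ is added.
- On $\mathbb R$, the pair $(d,f)$ is the combination of the first $N$ right modes with coefficients $\Delta t_j$, plus a pair $(s,\bar s)$ with $s$ bounded. If the end is stopped, $s=0$ on $[r,\infty)$. If it is free, $s\to0$ at $+\infty$.

The second description follows from (3.3), together with Lemma 2.2(iii) in the free case.

**Lemma 4.1.** *If $\Delta t_1\le0$ and $\Delta t_j=0$ for $j\ge2$, then $\Delta c_1\le0$. If $\Delta t=0$, then $\Delta c=0$.*

*Proof.* The first free mode is the constant pair. So under the first hypothesis, $d$ is bounded, $f\le\bar d$, and $\limsup_{x\to\infty}d(x)\le0$. Lemmas 2.4 and 3.2, with $\tau=T_{a,b}\wedge T_{\{d\le0\}}$, give
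$$d(x)\le\sup_{y\ge b}d^+(y)+\mathbb P_x(T_a^-<\infty)\sup_{y\le a}d^+(y),\qquad x\in(a,b)\subset I .$$
Take $a=\ell$ or $b=r$ at a stopped end, and let $a\to-\infty$ or $b\to\infty$ at a free end. We obtain $d\le0$, and hence $f\le0$.

Now $\Delta c_1$ is either $\lim_{x\to-\infty}d(x)$ or $f_1(\ell)$, so it is non-positive. If $\Delta t=0$, symmetry gives $(d,f)=0$, and so $\Delta c=0$. ∎

For $k\ge2$ we pass to coordinates in which (2.7) is tridiagonal. Sign changes of a vector are counted after deleting its zero entries.

**Lemma 4.2.** *There are linear combinations $\varphi_1,\dots,\varphi_N$ of $f_1,\dots,f_N$, with $\varphi_1=F/\lambda$, such that for every pair, with $\varphi_0=s$,*
$$\varphi_i'=\gamma_i(\varphi_i-\varphi_{i-1})+\beta_i(\varphi_i-\varphi_{i+1}),\qquad1\le i\le N.\tag{4.1}$$
*Here $\gamma_i>0$, $\beta_i>0$ for $i<N$, and $\beta_N=0$.*

*For the $j$th mode of either type, $\varphi=(\varphi_0,\dots,\varphi_N)$ is an exponential times a vector with exactly $j-1$ sign changes, whose first non-zero entry is positive. Both properties of this vector survive small perturbations, provided entry $0$ is kept equal to zero for a stopped mode.*

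*Proof.* Let $Q_0,\dots,Q_{N-1}$ be the orthogonal polynomials of the measure $\sum_k\lambda_k\eta_k\delta_{\eta_k}$, and let $Q_N(\theta)=\prod_k(1-\theta/\eta_k)$. Their zeros are positive, so we may normalize them by $Q_i(0)=1$. The three-term recurrence then reads
$$\theta Q_{i-1}=(A_i+C_i)Q_{i-1}-A_iQ_i-C_iQ_{i-2},$$
with $A_i>0$, $C_1=0$, and $C_i>0$ for $i\ge2$.

Put $y_i=\sum_k\lambda_kQ_{i-1}(\eta_k)f_k$, so that $y_{N+1}=0$. By (2.7) and orthogonality,
$$y_i'=A_i(y_i-y_{i+1})+C_i(y_i-y_{i-1})-\mathbf 1_{\{i=1\}}\Big(\sum_k\lambda_k\eta_k\Big)s.$$
Let $z_i$ be the value of $y_i$ for the constant pair $s=f_k=1$. These equations give $z_i>z_{i+1}$ successively for $i=1,\dots,N$. So all $z_i$ are positive, and $z_1=\lambda$. The functions $\varphi_i=y_i/z_i$ satisfy a tridiagonal system that constants solve. This system is (4.1).

Define polynomials by $P_N=1$ and
$$\gamma_iP_{i-1}=(\gamma_i+\beta_i-\theta)P_i-\beta_iP_{i+1}.$$
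If $e^{\theta x}\xi$ solves (4.1), then $\xi$ is a multiple of $P(\theta)=(P_0(\theta),\dots,P_N(\theta))$. The $j$th stopped mode has $\xi_0=0<\xi_1$. Hence the zeros of $P_0$, which has degree $N$, are $\eta_1,\dots,\eta_N$.

Consecutive $P_i$ have no common zero. At a zero of $P_i$ with $0<i<N$, its two neighbours have opposite signs. So the number of sign changes of $P(\theta)$ can change only when $\theta$ crosses some $\eta_j$, and then by at most one. This number is $0$ at $\theta=0$, where all $P_i$ equal $1$. It is $N$ for large $\theta$. It therefore increases by one at each $\eta_j$, and it equals $j-1$ both at $\rho_j$ and at $\eta_j$.

The first non-zero entry is $\xi_0>0$ for a free mode and $\xi_1>0$ for a stopped mode. Every later zero entry lies between entries of opposite signs. This gives the stability under perturbation. ∎

Apply these coordinates to $(d,f)$, and view $\varphi_i(x)$ as a function on the rows $\mathbb R\times\{0,\dots,N\}$.

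A *staircase* is a path made of finitely many horizontal pieces, traversed to the right, and vertical steps $(x,i)\to(x,i\pm1)$. Its first piece may be a left half-line. Over each abscissa a staircase occupies an interval of rows, and this interval contains the rows occupied just before and just after. Consequently, *two disjoint staircases keep their vertical order* over any interval of abscissae that both cover.

**Lemma 4.3.** *Suppose that $\varphi(x)\to0$ as $x\to-\infty$, and that $\varphi_i>0$ on a left half-line. Then for every $R$ there is a staircase in $O=\{(x,j):\varphi_j(x)>0\}$ that starts with a half-line in row $i$ and reaches the abscissa $R$.*

*Proof.* Call a staircase in $O$ that starts with a half-line in row $i$ a *track*. Let $\mathcal A$ be the set of points of $O$ that lie on a track, or below a track that ends in row $0$. We claim that $\mathcal A$ is closed under two kinds of move:

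(a) a rightward segment or a vertical step inside $O$;

(b) a jump from $(x,0)$ to $(y,0)\in O$ with $y<x$.

From a point on a track, a move (a) gives another track. Now take a point below a track $\Gamma$ that ends in row $0$. If the move meets $\Gamma$, follow $\Gamma$ to the meeting point and then complete the move. This is a track. Otherwise the move stays below $\Gamma$. It cannot reach the last abscissa of $\Gamma$, because $\Gamma$ occupies row $0$ there. In both cases the move ends in $\mathcal A$.

For (b), if $(x,0)\in\mathcal A$, then some track ends in row $0$ at an abscissa at least $x$. The point $(y,0)$ lies on or below this track. This proves the claim.

Suppose that no track reaches $R$. Then $\mathcal A$ lies to the left of $R$. Let $M\in(0,\infty)$ be the supremum of $\varphi_j(x)$ over $\mathcal A$. Let $M'$ be the supremum over the part of $\mathcal A$ in rows $j\ge1$, with $M'=0$ if that part is empty.

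Take $(x,j)\in\mathcal A$, and let $b$ be the first point to the right of $x$ with $\varphi_j(b)\le0$. The set $O$ is open by Lemma 3.2. By (a), $x<b\le R$ and $[x,b)\times\{j\}\subset\mathcal A$.

If $j=0$, then by (b) every $(y,0)$ with $y<b$ and $d(y)>0$ lies in $\mathcal A$. For such $y$, a vertical step shows $\varphi_1(y)\le M'$. By (3.7), $d(x)\le M'$. Hence $M=M'$.

If $j\ge1$, then $\varphi_j(b)=0$, and the neighbouring rows are at most $M$ on $[x,b)$. By (4.1),
$$\varphi_j(x)=\int_x^be^{-(\gamma_j+\beta_j)(y-x)}(\gamma_j\varphi_{j-1}+\beta_j\varphi_{j+1})(y)\,dy\le\big(1-e^{-(\gamma_j+\beta_j)(R-x)}\big)M .$$
Since $\varphi\to0$ at $-\infty$, this gives $M'<M$, a contradiction. ∎

*Proof of Proposition 4.1.* For $k=1$, apply Lemma 4.1 to the two sweeps in both orders.

Let $k\ge2$, and assume by symmetry that $\Delta c_k>0$. As $x\to-\infty$, the vector $\varphi(x)$ tends to zero, and its leading term is $\Delta c_k$ times the $k$th left mode. By Lemma 4.2 there are rows $i_1<\dots<i_k$ such that $(-1)^{j-1}\varphi_{i_j}>0$ on a left half-line.

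Apply Lemma 4.3 to $\varphi$ and to $-\varphi$. It extends these half-lines to staircases that reach any prescribed $R$, and along each of them the sign is constant. Consecutive staircases have opposite signs. They are therefore disjoint and keep their order. So $\varphi(R)$ has at least $k-1$ sign changes. If it has exactly $k-1$, its first non-zero entry is positive.

By Lemma 4.1, $\Delta t\ne0$. Let $k'\le k$ be the largest index with $\Delta t_{k'}\neq0$. For large $R$, the leading term of $\varphi(R)$ is $\Delta t_{k'}$ times the $k'$th right mode. By Lemma 4.2, $\varphi(R)$ has exactly $k'-1$ sign changes, and its first non-zero entry has the sign of $\Delta t_{k'}$. Hence $k'=k$ and $\Delta t_k>0$. ∎

## 5. The solution

**Theorem 5.1.** *Suppose that Assumption 1 and the normalization (2.1) hold, and let $\mathcal F$ be an admissible frame.*

(i) *For $1\le k\le N$ and any $(c_1,\dots,c_k)$, there is exactly one $(c_{k+1},\dots,c_N)$ with $t_{k+1}(c)=\dots=t_N(c)=0$. Let $R_k(c_1,\dots,c_k)$ be the value of $t_k$ at this vector. Then*
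$$c_k\longmapsto R_k(c_1,\dots,c_k)$$
*is a continuous, strictly increasing bijection of $\mathbb R$. In particular, $t$ has exactly one zero $c^*$, and $c_k^*$ is the root of $R_k(c_1^*,\dots,c_{k-1}^*,\cdot)$.*

(ii) *Let $(\kappa,\mu)$ be the sweep from $c^*$. Then*
$$v_{\mathcal F}=\chi_{c^*}+\kappa p-W*\mu\quad\text{on }I,$$
*and $\tau^*=T_{\operatorname{supp}\mu\,\cup I^c}$ is optimal for $v_{\mathcal F}$. If $I\setminus\operatorname{supp}\mu$ has finitely many components, then $v_{\mathcal F}$ is the function $g^m$ produced by (3.8).*

*For $N=0$, part (i) is void and part (ii) refers to the only sweep.*

*Proof.* (i) For $0\le k\le N$ define the continuous map
$$\Xi_k(c)=(c_1,\dots,c_k,t_{k+1}(c),\dots,t_N(c)).$$

It is injective. Indeed, suppose $\Xi_k(c)=\Xi_k(\tilde c)$ with $c\ne\tilde c$, and let $j$ be the first index at which $c$ and $\tilde c$ differ. Then $j>k$, so $\Delta t_i=0$ for all $i\ge j$. This contradicts Proposition 4.1.

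It is also proper. Suppose that $|c^n|\to\infty$ while $\Xi_k(c^n)$ stays bounded. Dividing the sweep from $c^n$ by $|c^n|$ gives the sweep from $c^n/|c^n|$ for the reward $g/|c^n|$. By Lemma 3.3, a subsequence converges to a sweep for the reward $0$ that starts from a unit vector and has $\Xi_k=0$. But the zero function is the sweep from $0$ for the reward $0$. This contradicts injectivity for that reward.

The image of $\Xi_k$ is open by invariance of domain, and closed by properness. So $\Xi_k$ is a homeomorphism of $\mathbb R^N$. Consequently
$$R_k(c_1,\dots,c_k)=t_k\big(\Xi_k^{-1}(c_1,\dots,c_k,0,\dots,0)\big)$$
is well defined and continuous. It is strictly increasing in $c_k$ by Proposition 4.1. It takes every real value because $\Xi_{k-1}$ is onto.

(ii) Let $(w,f)$ be the pair of the sweep from $c^*$. We first check that $w$ is bounded on $(\ell_*,\infty)$ and that $f=\bar w$.

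For a stopped right end this follows from (3.3) and Lemma 2.1. For a free right end, all the coefficients $[w]_j$ vanish, so $w(x)\to0$ as $x\to\infty$. Apply Lemma 2.2(iii) to $w$ if the left end is free. If it is stopped, apply it to $w-g_\ell$, where $g_\ell$ is the function $s_a$ of Lemma 2.3(ii) with $s=g$ and $a=\ell$.

Let $\tau\le T$, and let $x\in(a,b)\subset I$ with $a,b$ finite. Lemma 2.4, applied to $-w$, gives
$$w(x)\ge\mathbb E_xw(X_{\tau\wedge T_{a,b}}).$$
Applied to $w$, it gives equality for $\tau=\tau^*$.

Take $a=\ell$ or $b=r$ at a stopped end, and let $a\to-\infty$ or $b\to\infty$ at a free end. The integrand is dominated by a constant plus $g(X_T)\mathbf 1_{\{T<\infty\}}$, which is integrable. On $\{\tau<\infty\}$ the integrand eventually equals $w(X_\tau)$. The event $\{\tau=\infty\}$ has positive probability only if the right end is free, and on it the integrand tends to zero. Hence
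$$w(x)\ge\mathbb E_x[w(X_\tau);\tau<\infty],\qquad\text{with equality for }\tau=\tau^*.$$

Taking $\tau=T$ shows that $w\ge0$. Since $w\ge g$ on $K\cup I^c$, we get $w\ge v_{\mathcal F}$. Since $w=g$ on the closed set $\operatorname{supp}\mu\cup I^c$, the time $\tau^*$ attains $w$. The last assertion is Proposition 3.2. ∎

**Remark 5.1.** (i) One sweep evaluates $R_N=t_N$. For $k<N$, the function $R_k$ is evaluated by finding the roots of $R_{k+1},\dots,R_N$. So $c^*$ can be found by $N$ nested bisections. No bisection runs over the boundary points of the continuation region.

(ii) The proof does not extend to all phase-type jumps, because $W$ may change sign. For example, Erlang jumps give the exponent
$$\psi(\theta)=\theta^2+(1-\theta)^{-2}-1=\frac{\theta(\theta^3-2\theta^2+2)}{(1-\theta)^2}.$$
Its zeros of largest real part are not real, so the inverse Laplace transform of $1/\psi$ oscillates.

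**Corollary 5.1.** *Suppose that Assumption 1 and (2.1) hold.*

(i) *If $g=0$ off $[\ell,r]$, then $v=v_{\mathcal F}$ for the frame with two free ends.*

(ii) *Suppose that $T_B$ is optimal in (1.2) for every starting point, where $B$ is a Borel set with $\partial B\subset(\ell,r)$. Then one of the four frames on $[\ell,r]$ is admissible and has $v_{\mathcal F}=v$. Thus $v$ is the largest of the at most four functions given by Theorem 5.1.*

(iii) *In every case, the values of the frames $[-n,n]$ with two free ends increase to $v$.*

*Proof.* Part (i) is immediate, and (iii) follows from monotone convergence.

For (ii), each of the tails $(-\infty,\ell]$ and $[r,\infty)$ is either contained in $B$ or disjoint from $B$. Declare an end stopped exactly when its tail lies in $B$. Then $T_B\le T$, and $X_{T_B}\in K\cup I^c$ when $T_B<\infty$. So $v_{\mathcal F}=v$. Every frame has $v_{\mathcal F}\le v$.

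It remains to check (3.1) when $v=g$ on $(-\infty,\ell]$. Let $w$ be the value of the frame $[\ell,r]$ with two free ends. By Theorem 5.1 its charge is a finite measure. Also $w\ge g$ on $[\ell,r]$, and $w\le v=g$ on $(-\infty,\ell]$. Apply (2.8) on $(\ell,r+1)$, using (2.2) and $G_{\ell,r+1}(x,y)\le W_Y(x-\ell)$. This gives
$$g(x)\le w(x)\le H_\ell g(x)+C\,W_Y(x-\ell),\qquad \ell<x\le r.$$
Since $W_Y\le W$, condition (3.1) follows. ∎

## 6. Examples

### 6.1. Two prizes in Kou's model

Let $q=0$ and
$$\psi(\theta)=\theta^2+\theta+\frac83\,\frac{\theta}{1-\theta}-\frac43\,\frac{\theta}{2+\theta}=\frac{\theta(2-\theta)(\theta+1)(\theta+3)}{(1-\theta)(\theta+2)}.$$
Then $N=1$, $\rho_2=2$, and
$$W(x)=\tfrac13(1-e^{-x})+\tfrac2{15}(e^{2x}-e^{-3x}),\qquad x>0.$$

Take $g(0)=A\in(0,1]$, $g(\log2)=1$, and $g=0$ elsewhere. Use the frame $[0,\log 2]$ with free ends, and $S=\{0,\log2\}$. For $0\le c<1$, the recursion (3.4) gives
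$$\kappa=\max\{A-c,\tfrac{1-c}4\},\qquad \mu\{0\}=\tfrac{60}{41}(c+4\kappa-1),\qquad \mu\{\log2\}=30\kappa-4\mu\{0\}.$$
The residual is $c-\frac13\mu(\mathbb R)$. It equals $(7c-5)/2$ if $3c\ge4A-1$, and $(271c-170A-60)/41$ otherwise.

At a zero of the residual, $w=\int u(y-\cdot)\,\mu(dy)\ge0$. So this $S$-sweep is also the $K$-sweep, and it equals $v$.

If $A\le11/14$, then $c^*=5/7$ and $v(x)=\frac{15}7u(\log2-x)$. If $A>11/14$, then $c^*=(170A+60)/271$ and
$$v(x)=\frac{840A-660}{271}\,u(-x)+\frac{840-330A}{271}\,u(\log2-x).$$
For $11/14<A<1$ it is optimal to stop at $0$, although a larger prize lies to the right and there is no discounting. Under (2.1) this cannot happen without positive jumps.

### 6.2. One subharmonic component and many continuation intervals

Proposition 5.2 of [8] also asserts that the number $m$ of steps is at most the number $n$ of components of the set where $g$ is strictly subharmonic. We show that $m$ can be arbitrarily large when $n=1$. We read Condition (A) of [8] as $a_1>-\infty$, which the recursion there requires.

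Let $X$ have unit drift and negative jumps at rate $1/20$, with sizes uniform on $[10,11]$. Take $q=0$. The generator is
$$\mathcal Ls(x)=s'(x)+\tfrac1{20}\int_{10}^{11}\big(s(x-z)-s(x)\big)\,dz .$$
Put $s_1(x)=x^2(2-x)^2\mathbf 1_{[0,2]}(x)$. Let $s_2\ge0$ be a $C^1$ function that is positive exactly on $j$ open intervals with disjoint closures in $(11,12)$. Let $U=\{s_1+s_2>0\}$.

Choose a $C^1$ function $\omega\ge0$ that vanishes exactly on $\overline U$ and satisfies $\omega+|\omega'|\le e^{-|x|}$. Then
$$V(x)=\mathbb E_x\int_0^\infty\omega(X_t)\,dt=u_1\int\omega\,dy-W*\omega(x)$$
is bounded, positive, strictly decreasing and $C^1$, with $\mathcal LV=-\omega$.

Set $g=V-\varepsilon(s_1+\delta s_2)$, where $\varepsilon,\delta>0$ are small enough that $g>0$. The function $V$ is an excessive majorant of $g$, and it is the expected reward at the exit time from $U$. So $v=V$, and the continuation region $U$ has $j+1$ components. They are separated by intervals on which $\mathcal Lv<0$, so at least $j+1$ steps are needed.

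We now locate the set $\{\mathcal Lg>0\}$.

- On $(-\infty,0]$, we have $\mathcal Lg=-\omega\le0$.
- On $(0,2)$, we have $\mathcal Lg=\varepsilon(s_1/20-s_1')$. This is positive on exactly one interval, because $s_1'/s_1$ decreases from $+\infty$ to $-\infty$.
- On $[2,\infty)$, the function $\mathcal Ls_1$ is non-negative, and it is bounded away from zero on $[11,12]$. The function $\mathcal Ls_2$ is bounded, and non-negative off $[11,12]$. So $\mathcal Lg\le0$ on $[2,\infty)$ for small $\delta$.

Hence $n=1$. The reward is bounded and $C^1$, and it does not attain its supremum. For $a\le0$, its smooth Gerber–Shiu function in the sense of [8] is $u_1\int\omega\,dy-W*(\omega\mathbf 1_{(-\infty,a]})$. This exceeds $g$ on $(a,\infty)$ if $a<0$, and it meets $g$ at $2$ if $a=0$. So $a_1=0$, and the hypotheses of [8] hold.

The reason for the failure is that raising the reward on one interval raises $\mathcal Lg$ at the points from which that interval can be reached by a jump.

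## Appendix A. Proof of Lemma 3.3

Write $w_n=\chi_n+\kappa_np-W*\mu_n$. The initial function depends linearly on $(c,\varepsilon)$. So $\chi_n$ converges locally uniformly to the initial function $\chi$ for $(c,\varepsilon g)$, and its coefficients in (2.10) converge too. Both $\chi$ and $p$ are continuous on $(\ell_*,\infty)$.

*Compactness.* By (3.5), the sequence $\kappa_n$ is bounded. The lower bound comes from $b=r_*$. For a free left end, the upper bound holds because $g$ is bounded on $K$. For a stopped left end it follows from (3.1), since (2.9) gives $|\chi_n-\varepsilon_nH_\ell g|\le C\,W(\cdot-\ell)$ on $(\ell,r]$.

The equality at $r_*$ in (3.2) now bounds $W*\mu_n(r_*)$. Along a subsequence, $\kappa_n\to\kappa$ and $\mu_n\to\mu$ vaguely on $[\ell,r_*)$, with $W*\mu(r_*)<\infty$. Put $w=\chi+\kappa p-W*\mu$. Then $w_n(x)\to w(x)$ for $x\le\ell$, and for every $x<r_*$ with $\mu\{x\}=0$. The functions $w_n$ are uniformly bounded on $[\ell,r]$.

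*The inequality in (3.2).* Let $x\in K$, and take $x_n\in S_n$ with $x_n\to x$ and $g(x_n)\to g(x)$. If $r_*=r$, we also allow $x_n=x=r$. Since $W$ is increasing and lower semicontinuous,
$$\liminf_nW*\mu_n(x_n)\ge\sup_{\delta>0}W*\mu(x-\delta)=W*\mu(x).$$
Hence $w(x)\ge\limsup_nw_n(x_n)\ge\varepsilon g(x)$.

*The equality in (3.2).* Let $x\in I\cap\operatorname{supp}\mu$, or let $x=r=r_*$. Fix $\delta>0$ with $x-\delta>\ell_*$. Let $z_n$ be the least point of $\operatorname{supp}\mu_n\cup\{r_*\}$ that is at least $x-\delta$. Then $\limsup z_n\le x$, so a further subsequence converges to some $z\in[x-\delta,x]$. Since $\mu_n$ has no mass on $[x-\delta,z_n)$,
$$\limsup_nW*\mu_n(z_n)\le\limsup_n\int_{[\ell,x-\delta]}W\big((z_n\vee x)-y\big)\,\mu_n(dy)\le W*\mu(x).$$
We have $w_n(z_n)=\varepsilon_ng(z_n)$, and $g$ is upper semicontinuous. Therefore
$$\varepsilon g(z)\ge\chi(z)+\kappa p(z)-W*\mu(x).$$
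Letting $\delta\downarrow0$ and using upper semicontinuity again gives $\varepsilon g(x)\ge w(x)$.

*The ends.* If $r_*=\infty$, all the measures are carried by $[\ell,r]$, and
$$[W*\mu_n]_j=u_j\int e^{-\rho_jy}\mu_n(dy)\longrightarrow[W*\mu]_j .$$
So $w(\infty)=0$, and the residuals converge. If $r_*=r$, the residuals converge by bounded convergence in the identity
$$f_k(r)=e^{\eta_k(r-\ell)}f_k(\ell)-\eta_k\int_\ell^re^{\eta_k(r-y)}w(y)\,dy .$$

Finally, if the left end is stopped, an atom of $\mu$ at $\ell$ contributes a multiple of $p$. We remove it from $\mu$ and subtract its mass from $\kappa$. This does not change the pair $(w,f)$, and the result is a sweep from $c$ for the reward $\varepsilon g$. ∎
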